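# The exact cost of few response bandwidths in the estimation of the conditional hazard function for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel and local linear estimators of the conditional hazard function smooth all responses with one bandwidth. We determine how much this can cost. The law of the response given a real locating function of the covariate is Hölder smooth, of known orders $\sigma$ in that function and $\rho$ in the response. The law of the covariate is arbitrary. We consider ratio estimators with a piecewise polynomial response kernel and $m$ response bandwidths, whose weights and bandwidths depend only on the covariates. For $m<\sigma$, the ratio of their best pointwise quadratic risk to the minimax risk is, in the worst case over designs, of exact order $n^{2\rho e_m/(2\rho+1)}$, where $1/e_m=2m\rho+\sum_{i=0}^m\sigma/(\sigma-i)$. For $m\ge\sigma$ it is bounded. For $\sigma=\rho=2$, one bandwidth can lose a factor $n^{4/35}$ and no more, while two lose only a constant.

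**Key words:** conditional hazard function, functional variable, local linear estimation, minimax risk, degenerate design.

**AMS 2010 Mathematics Subject Classification:** 62G05, 62G20, 62C20.

**Résumé.** Pour un modèle höldérien d'ordres connus $(\sigma,\rho)$ et un noyau polynomial par morceaux, nous déterminons la perte maximale, sur tous les plans d'expérience, des estimateurs du hasard conditionnel à $m$ fenêtres en la réponse, les poids et les fenêtres ne dépendant que des covariables. Cette perte est bornée si et seulement si $m\ge\sigma$.

## 1. Introduction

Two estimators of the conditional hazard function are commonly used with a functional covariate. The kernel estimator was introduced by Ferraty et al. (2008) and studied further by Quintela-del-Río (2008). The local linear estimator of Massim and Mechab (2016) combines the locating functions of Barrientos-Marin et al. (2010) with double kernel smoothing in the manner of Fan et al. (1996).

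Merouan et al. (2018) compared the two. For the local linear estimator they gave a quadratic error of order
$$h_H^4+h_K^4+\frac1{nh_H\phi_x(h_K)},\tag{1}$$
where $\phi_x$ is the small ball probability, and concluded in its favour. Their hypothesis (H3) contains a balance condition, which makes the local first moment of the locating function negligible. This moment is also what produces the first order bias of the kernel estimator. It is therefore natural to remove the condition and ask how far the better of the two estimators can be from the best possible one.

Irregular designs have mostly been studied in regression. Hall et al. (1997) treated a design density vanishing like a power. Guerre (2000) obtained design-adaptive bounds for Lipschitz functions. Gaïffas (2005) found minimax rates for regularly varying designs and, up to smoothness one, for rapidly vanishing ones. For conditional laws, Chagny and Roche (2014) gave minimax rates for the distribution function with a functional covariate, and Bertin et al. (2016) measured the effect of a small design density on conditional density estimation. Closest in spirit is the work of Bertin and Klutchnikoff (2026) on density estimation over singular domains. They bound variances by Christoffel functions and show that a scalar bandwidth can be suboptimal on a cusp.

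This work deals with a restriction that remains even when covariate and response have separate bandwidths: every observation is smoothed with the same $h_H$. In a Hölder model along one locating function, we find the exact worst-case cost of allowing only $m$ response bandwidths, for every $m$ and all smoothness orders. The lower bound allows arbitrary weights and bandwidths computed from the covariates. For the hazard it needs a piecewise polynomial response kernel, and for the conditional density it holds with any $m$ bounded kernels. To our knowledge, this cost has not been determined before. We also show that, under the balance condition, the optimized rate (1) cannot be improved.

Section 2 gives the model, the estimators and the assumptions. Section 3 states the results and works out an example. The proofs are in Section 4, and Section 5 concludes.

## 2. Description of the Model, Notation and Assumptions

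### 2.1. Model and estimators

Let $(X_j,Y_j)_{j\le n}$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $\mathcal F$ is a semi-metric space. Fix $x\in\mathcal F$, $y\in\mathbb R$ and a measurable locating function $\beta$ with $\beta(x,x)=0$. Put $S=\beta(X,x)$ and $S_j=\beta(X_j,x)$, and let $\nu$ be the law of $S$.

Let $p(s,\cdot)$ be the density of $Y$ given $S=s$, with $p(0,\cdot)=f^x$, and let $G(s,v)=\int_v^\infty p(s,z)\,dz$. We estimate
$$f=p(0,y)\qquad\text{and}\qquad \lambda=h^x(y)=\frac{p(0,y)}{G(0,y)}.$$

For an integrated kernel $H$, set
$$Z_j(t)=t^{-1}H^{(1)}\big((y-Y_j)/t\big),\qquad \bar Z_j(t)=1-H\big((y-Y_j)/t\big).$$
A *hazard estimator with $m$ response bandwidths* has the form
$$\widehat\lambda=\Big[\widehat f/\widehat G\Big],\qquad \widehat f=\sum_{r=1}^m\sum_{j=1}^n w_{rj}Z_j(t_r),\qquad \widehat G=\sum_{r=1}^m\sum_{j=1}^n w_{rj}\bar Z_j(t_r).\tag{2}$$
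The weights $w_{rj}\in\mathbb R$ and the bandwidths $t_r>0$ are arbitrary measurable functions of $X_1,\dots,X_n$. The bracket denotes projection on an interval $[0,\Lambda]$ known to contain $\lambda$, which can only reduce the error. We put $\widehat\lambda=0$ if $\widehat G=0$. The kernel and local linear estimators both have $m=1$.

A *density estimator of rank $m$* has the form
$$\widehat f=\sum_{r=1}^m\sum_{j=1}^n w_{rj}\kappa_r(Y_j),\tag{3}$$
where the weights and the bounded functions $\kappa_r$ may depend on $X_1,\dots,X_n$.

### 2.2. Notations and assumptions

For $a>0$, let $\|g\|_a$ be the maximum of the norms $\|g^{(j)}\|_\infty$, $0\le j<a$, and of the Hölder constant of order $a-\lceil a\rceil+1$ of $g^{(\lceil a\rceil-1)}$. Fix $\sigma,\rho>0$, $L\ge2$ and $0<\eta<1$. Put $k=\lceil\sigma\rceil$, $\gamma=\sigma/\rho$ and $\Lambda=L/\eta$.

**(H1)** $G(0,y)\ge\eta$, and for all real $s,v$,
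$$\|p(\cdot,v)\|_\sigma\le L,\qquad \|G(\cdot,v)\|_\sigma\le L,\qquad \|p(s,\cdot)\|_\rho\le L.$$

**(H2)** $K$ is continuous, even, nonincreasing on $[0,\infty)$ and at most $1$. It is positive on $(-1,1)$ and zero elsewhere.

**(H3)** $H(z)=\int_{-\infty}^zH^{(1)}$, where $H^{(1)}$ vanishes outside $[-1,1]$, has integral $1$, and has zero moments of the integer orders $1\le j<\rho$. On each of $(-1,0)$ and $(0,1)$, $H$ is a polynomial of degree at most $q$.

For a given law of $X$, let $R_n$ be the infimum over all estimators of $\sup\mathbb E(\widehat\lambda-\lambda)^2$. The supremum is over the conditional laws of $Y$ given $X$ that satisfy (H1). Let $R_{n,m}$ be the same infimum over the estimators (2). Define $D_n$ and $D_{n,m}$ likewise for $f$, using (3). Set
$$e_m=\Big(2m\rho+\sum_{i=0}^m\frac{\sigma}{\sigma-i}\Big)^{-1}\ \text{ if }m<\sigma,\qquad e_m=0\ \text{ if }m\ge\sigma,\qquad \alpha_m=\frac{2\rho\,e_m}{2\rho+1}.$$
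Unless stated otherwise, the positive constants $c,C$ and those in $\asymp$ depend only on $\sigma,\rho,L,\eta,K,H$.

Let $\Pi_i$ be the space of polynomials of degree at most $i$. For a finite measure $\mu$ on $\mathbb R$ and $P(s)=\sum_lc_ls^l\in\Pi_{k-1}$, put
$$a_h(g)^2=h^\gamma\!\int K(s/h)g(s)^2\,d\mu(s),\qquad b_h(P)^2=\sum_l c_l^2h^{2(l-\sigma)},$$
$$\theta(\mu)^2=\sup_{0<h\le1}\ \sup_{P\in\Pi_{k-1}\setminus\{0\}}\frac{P(0)^2}{a_h(P)^2+b_h(P)^2}.\tag{4}$$
Then $a_h$ is nondecreasing in $h$, $b_h$ is nonincreasing in $h$, and $0<\theta(\mu)\le1$. We write $\theta_n=\theta(n\nu)$ and $\widehat\theta=\theta(\mu_n)$, where $\mu_n$ puts a unit mass at each $S_j$.

**Some comments on the assumptions.** Assumption (H1) is a uniform Hölder version of the regularity and boundedness hypotheses of Merouan et al. (2018), whose case is $\sigma=\rho=2$. For $\rho\le2$, (H3) holds for the Epanechnikov, triangular and biweight kernels. Nothing is assumed about $\nu$. Every law on $[0,\infty)$ occurs in every nonzero normed space: take $\beta(u,x)=\|u-x\|$ and $X=x+SU$, with $U$ a random unit vector.

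## 3. Results

### 3.1. Main results: the cost of $m$ response bandwidths

**Theorem 1.** *Assume (H1)–(H3) and let $m\ge1$.*

*(i) For every $n$ and every law of $X$,*
$$R_{n,m}\le C R_n^{\,1-e_m}\qquad\text{and}\qquad R_{n,m}\le Cn^{\alpha_m}R_n.$$

*(ii) Let $m<\sigma$. For every large $n$ there is a law $\nu$ with $m+2$ atoms in $(0,1]$ for which*
$$R_n\asymp n^{-2\rho/(2\rho+1)}\qquad\text{and}\qquad R_{n,m}\asymp R_n^{\,1-e_m}\asymp n^{\alpha_m}R_n.$$

*(iii) Let $m<\sigma$ and $\ell_n\to\infty$. There is one law $\nu$ on $(0,1]$, with $0$ in its support, such that $R_{n,m}\ge n^{\alpha_m}R_n/\ell_n$ for infinitely many $n$.*

*The same statements hold for $D_{n,m}$ and $D_n$.*

Thus exactly $\lceil\sigma\rceil$ response bandwidths are needed to be minimax, up to a constant, for all designs.

**Comparison remark.** For $\sigma=\rho=2$ we have $e_1=1/7$ and $\alpha_1=4/35$. With suitable bandwidths, a choice between the kernel and local linear estimators always achieves the risk $CR_n^{6/7}$. No estimator (2) with one response bandwidth can guarantee a better order. A combination of the two estimators with two response bandwidths achieves $CR_n$. The loss disappears under a weak form of the balance condition.

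**Proposition 1.** *Assume (H1)–(H3) with $\sigma=\rho=2$. Suppose that $\phi_x(h):=\nu[-h,h]>0$ and $h\,|\int_{[-h,h]}s\,d\nu|\le\frac12\int_{[-h,h]}s^2d\nu$ for all small $h>0$. Then, for large $n$, both $R_n$ and $R_{n,1}$ have the order of the infimum of (1) over $h_H$ and $h_K$.*

Theorem 1 follows from an upper bound, Theorem 2, and a lower bound, Theorem 3.

**The estimator.** Take $\mu=\mu_n$. For $0\le i<k$, let
$$\Xi_i(h)=\min_{P\in\Pi_i\setminus\{0\}}a_h(P)/b_h(P).$$
Its square is the least eigenvalue of a rescaled local moment matrix. The function $\Xi_i$ is continuous and nondecreasing, and tends to $0$ at $0$.

Call the degree $i$ *available* if $\Xi_i(1)\ge1$. In that case let $\widehat h_i$ be the least solution of $\Xi_i(h)=1$, and otherwise put $\widehat h_i=1$. The $\widehat h_i$ are nondecreasing in $i$, and the available degrees, if any, are $0,\dots,d$ for some $d$.

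For $i\le d$ and $z\in\mathbb R^n$, let $\mathcal L_iz$ be the value at $0$ of the least squares fit of $z$ in $\Pi_i$, with weights $K(S_j/\widehat h_i)$. Thus $\mathcal L_0$ is the kernel smoother and $\mathcal L_1$ the local linear smoother. For a function $g$, we write $\mathcal L_ig$ when $z_j=g(S_j)$.

Put $\widehat\Gamma=\widehat\theta^{-e_m}\ge1$ and $\widehat u_1=(2\widehat\Gamma\widehat\theta)^{1/\sigma}$. If $\widehat u_1\ge1$, put $\widetilde f=0$ and let $\widetilde\lambda$ be any estimator (2). Otherwise perform the following steps for $r=1,2,\dots$

1. Let $i_r$ be the largest available degree with $\widehat h_{i_r}\le\widehat u_r\widehat\Gamma^{2/\gamma}$. Stop if $i_r=d$.
2. Put $\widehat u_{r+1}=\widehat h_{i_r+1}\widehat\Gamma^{1/(\sigma-i_r-1)}$. Stop if $\widehat u_{r+1}\ge1$.

Let $M$ be the last value of $r$. With $t_r=\widehat u_r^{\,\gamma}$ and $\mathcal L_{i_0}=0$, define
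$$\widetilde f=\sum_{r=1}^M(\mathcal L_{i_r}-\mathcal L_{i_{r-1}})Z(t_r),\qquad \widetilde G=\sum_{r=1}^M(\mathcal L_{i_r}-\mathcal L_{i_{r-1}})\bar Z(t_r),\qquad \widetilde\lambda=\big[\widetilde f/\widetilde G\big].\tag{5}$$
This telescoping form is that of the combination formulas of Smolyak (1963) and Gordon (1971). The construction does not use $\nu$.

**Theorem 2.** *Under (H1)–(H3), the estimator (5) is well defined and $M\le m$. For every $n$ and every law of $X$,*
$$\mathbb E(\widetilde f-f)^2+\mathbb E(\widetilde\lambda-\lambda)^2\le C\theta_n^{2(1-e_m)}.$$
*Moreover, $R_n\asymp D_n\asymp\theta_n^2\ge\frac12n^{-2\rho/(2\rho+1)}$.*

The proof rests on four lemmas, stated under the same assumptions.

**Lemma 1.** *$\min(R_n,D_n)\ge c\,\theta_n^2$.*

**Lemma 2.** *$\mathbb E\widehat\theta^{\,2}\le C\theta_n^2$.*

**Lemma 3.** *For $i\le d$ and $z\in\mathbb R^n$,*
$$(\mathcal L_iz)^2\le2\widehat\theta^{\,2}\,\widehat h_i^{\,\gamma}\sum_jK(S_j/\widehat h_i)z_j^2.$$

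**Lemma 4.** *Let $\|g\|_\sigma\le1$ and $\|g\|_\infty\le u^\sigma$, where $0<u\le1$. Then*
$$|\mathcal L_ig-g(0)|\le C\widehat\theta\,(u/\widehat h_{i+1})^{\sigma-i-1}\ \text{ for }i<d,\qquad |\mathcal L_dg-g(0)|\le C\widehat\theta.$$

**The least favourable design.** Let $1\le m<\sigma$ and let $\Gamma$ be large. Define scales $h_0<u_0<\dots<h_m<u_m$ by
$$u_m=1,\qquad u_i=h_i\Gamma^{1/(\sigma-i)}\ \ (i\le m),\qquad h_{i+1}=u_i\Gamma^{2/\gamma}\ \ (i<m).\tag{6}$$
Then $\vartheta:=h_0^\sigma=\Gamma^{-1/e_m}$. Put
$$s_i=\frac{h_i^{\sigma-i}}{h_{i+1}^{\sigma-i-1}}\ \ (0\le i<m),\qquad s_m=2s_{m-1},$$
$$P_i(s)=h_i^{\sigma-i}\prod_{l<i}(s_l-s),\qquad N_i=\frac1{h_i^\gamma P_i(s_i)^2}\qquad(0\le i\le m).$$
Let $\mu_\Gamma$ put mass $N_i$ at $s_i$. Note that $N_0=\vartheta^{-(2\rho+1)/\rho}$ and $\Gamma^2=N_0^{\alpha_m}$.

**Theorem 3.** *Assume (H1)–(H3), $1\le m<\sigma$ and $0<h_*\le1$. There are $c_*>0$ and $\Gamma_*$, depending also on $h_*$, with the following property. Suppose that $\Gamma\ge\Gamma_*$ and that the restriction of $n\nu$ to $(-h_*,h_*)$ is $\mu_\Gamma$ plus a nonnegative measure of mass at most $1$. Then*
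$$\theta_n\le C\vartheta\qquad\text{and}\qquad\min(R_{n,m},D_{n,m})\ge c_*\Gamma^2\vartheta^2.$$

Theorem 3 is the combination of the next three lemmas.

**Lemma 5.** *For large $\Gamma$, the measure $\mu_\Gamma$ is carried by $(0,2/\Gamma]$ and has mass less than $(m+1)N_0$. Also, $P_i(0)=\vartheta$ and $\int P_i^2d\mu_\Gamma\le(m+1)h_i^{-\gamma}$. Under the hypotheses of Theorem 3, $\theta_n\le C\vartheta$.*

**Lemma 6.** *Under the hypotheses of Theorem 3, $D_{n,m}\ge c_*\Gamma^2\vartheta^2$.*

**Lemma 7.** *Under the hypotheses of Theorem 3, $R_{n,m}\ge c_*\Gamma^2\vartheta^2$.*

**Proof of Theorem 1.** Part (i) follows from Theorem 2.

For (ii), choose $\Gamma$ so that $(m+1)N_0=n$. Let $\nu$ be $\mu_\Gamma/n$, completed to a probability by an atom at $1$. Theorem 3 with $h_*=1$ and Theorem 2 give $R_n\asymp\vartheta^2$ and $R_{n,m}\asymp\Gamma^2\vartheta^2$, as claimed.

For (iii), put $n_0=1$ and argue by induction on $j\ge1$. Let $\pi_j=2^{-j}/n_{j-1}$, and let $h_{*,j}$ be the least atom constructed so far, with $h_{*,1}=1$. Given $n_j>n_{j-1}$, define $\Gamma_j$ by $(m+1)N_0=n_j\pi_j$. Take $n_j$ so large that
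$$\Gamma_j\ge\Gamma_*(h_{*,j}),\qquad 2/\Gamma_j<h_{*,j},\qquad \ell_{n_j}\,c_*(h_{*,j})\,\pi_j^{\alpha_m}\ge j.$$
Let $\nu=\sum_j\mu_{\Gamma_j}/n_j$, completed by an atom at $1$. The blocks after the $j$th have total mass at most $1/n_j$, so Theorem 3 applies at $n=n_j$. It gives
$$R_{n_j,m}/R_{n_j}\ge c\,c_*(h_{*,j})(n_j\pi_j)^{\alpha_m}\ge c\,j\,n_j^{\alpha_m}/\ell_{n_j}.$$
The proofs for the density are identical. ∎

### 3.2. A worked example

We illustrate the theorems for $\sigma=\rho=2$ and $m=1$. The design of Theorem 1(ii) places about $n/2$ curves at a distance $s_0\asymp n^{-12/35}$ from $x$, and of the order of $n^{6/7}$ curves at the distance $2s_0$. Let $\widehat p_0(t)$ and $\widehat p_1(t)$ be the kernel density estimates at $y$ in these two groups.

(a) The local constant estimate $\widehat p_0(t)$ has a bias of order $s_0$.

(b) The local linear estimate $2\widehat p_0(t)-\widehat p_1(t)$ removes this bias. It inherits the error $(n^{6/7})^{-2/5}=n^{-12/35}$ of the smaller group, so nothing is gained.

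(c) Take instead $\widehat p_0(t_1)+\{\widehat p_0(t_2)-\widehat p_1(t_2)\}$, with $t_1=n^{-1/5}$ and $t_2=n^{-2/35}$. The two smoothing biases in the braces cancel up to $O(s_0t_2)=O(n^{-2/5})$, and the variance is $O(n^{-4/5})$.

The quadratic error falls from $n^{-24/35}$ to $n^{-28/35}$. Table 1 gives some other cases.

**Table 1.** Order of the worst-case ratio $R_{n,m}/R_n$ for $\rho=2$.

| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| $\sigma=1$ | $1$ | $1$ | $1$ |
| $\sigma=2$ | $n^{4/35}$ | $1$ | $1$ |
| $\sigma=3$ | $n^{8/65}$ | $n^{8/135}$ | $1$ |

## 4. Proofs

We fix three smooth functions.

- $p_0$ is a compactly supported density, constant and positive on $[y-1,y+1]$, with $\|p_0\|_\rho\le1$ and $\int_y^\infty p_0\ge\eta$. It is obtained by dilating a suitable density about $y$.
- $\psi$ has values in $[0,1]$, is supported in $[-1/2,1/2]$, and has $\psi(0)=1$.
- $\chi$ is supported in $(-1,1)$, has $\chi(0)=1$, and is orthogonal to $\Pi_q$ on each of $(-1,0)$ and $(0,1)$. It is obtained by correcting a bump with functions supported inside these intervals.

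By scaling, for $0<h\le1$ and $P\in\Pi_{k-1}$,
$$\|P\psi(\cdot/h)\|_\sigma\le Cb_h(P),\qquad \|P\psi(\cdot/h)\|_\infty\le Ch^\sigma b_h(P).\tag{7}$$
Put $p_{A,\tau}(s,v)=p_0(v)+A(s)\chi((v-y)/\tau)$. Again by scaling, there is $c_0>0$ such that $p_{A,\tau}$ satisfies (H1) and $p_{A,\tau}\ge p_0/2$ whenever
$$0<\tau\le1,\qquad\|A\|_\sigma\le c_0,\qquad\|A\|_\infty\le c_0\tau^\rho.\tag{8}$$
Passing from $p_0$ to $p_{A,\tau}$ adds $A(0)$ to $f$ and leaves $G(0,y)$ unchanged.

In the lower bounds, $Y$ given $X$ has density $p(S,\cdot)$, and $\mathbb P_p$ is the law of the sample. Suppose that $p,p'\ge p_0/2$ and that they agree for $|v-y|>1$. Pinsker's inequality and the $\chi^2$ bound on the Kullback divergence give
$$\mathrm{TV}(\mathbb P_p,\mathbb P_{p'})^2\le Cn\iint(p-p')^2\,dv\,d\nu.\tag{9}$$

**Proof of Theorem 2.** We condition on $S_1,\dots,S_n$ and show that both mean squared errors are at most $C\widehat\Gamma^2\widehat\theta^{\,2}$. This is clear if $\widehat u_1\ge1$, since then $\widehat\Gamma\widehat\theta\ge1/2$. Assume $\widehat u_1<1$.

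*Number of terms.* At $h=\widehat u_1$ we have $\widehat\theta\,b_h(1)\le1/2$, so (4) gives $a_h(1)\ge b_h(1)$. Hence degree $0$ is available and $\widehat h_0\le\widehat u_1$, so $i_1$ exists.

For $r<M$ we have $\widehat u_{r+1}\ge\widehat h_{i_r+1}$, so $i_{r+1}>i_r$. Therefore $i_r\ge r-1$ and $M\le k$, which settles the case $m\ge\sigma$. By the maximality of $i_r$,
$$\widehat u_{r+1}>\widehat u_r\,\widehat\Gamma^{\,2/\gamma+1/(\sigma-r)}\qquad(r<M).$$
If $m<\sigma$ and $M>m$, this gives $\widehat u_{m+1}^{\,\sigma}>2\widehat\theta\,\widehat\Gamma^{1/e_m}=2$, whereas $\widehat u_{m+1}<1$. So $M\le m$.

*Variance.* By Lemma 3, the squared weights of $\mathcal L_i$ sum to at most $2\widehat\theta^{\,2}\widehat h_i^{\,\gamma}$. Those of $\mathcal L_{i_r}-\mathcal L_{i_{r-1}}$ therefore sum to at most $8\widehat\theta^{\,2}\widehat\Gamma^2t_r$. The variables $Z_j(t_r)$ and $\bar Z_j(t_r)$ have variances at most $C/t_r$. Hence $\widetilde f$ and $\widetilde G$ have variances at most $C\widehat\Gamma^2\widehat\theta^{\,2}$.

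*Bias.* For $r\le M$, let $g_r(s)=\int H^{(1)}(z)p(s,y-t_rz)\,dz$ be the mean of $Z_j(t_r)$ given $S_j=s$. By (H1), (H3) and Taylor's formula,
$$\|g_r\|_\sigma\le C,\qquad\|g_r-p(\cdot,y)\|_\infty\le Ct_r^\rho=C\widehat u_r^{\,\sigma}.$$
Put $g_{M+1}=0$ and reset $\widehat u_{M+1}=1$. Then $\|g_r-g_{r+1}\|_\infty\le C\widehat u_{r+1}^{\,\sigma}$ for $r\le M$. After summation by parts, the bias of $\widetilde f$ equals
$$g_1(0)-f+\sum_{r=1}^M\big\{\mathcal L_{i_r}(g_r-g_{r+1})-(g_r-g_{r+1})(0)\big\}.$$
We have $|g_1(0)-f|\le C\widehat u_1^{\,\sigma}\le C\widehat\Gamma\widehat\theta$. Whenever $i_r<d$, we have $(\widehat u_{r+1}/\widehat h_{i_r+1})^{\sigma-i_r-1}\le\widehat\Gamma$. So Lemma 4 bounds each term in braces by $C\widehat\Gamma\widehat\theta$.

The mean of $\bar Z_j(t)$ given $S_j=s$ is $\int H^{(1)}(z)G(s,y-tz)\,dz$, and $\|G(s,\cdot)\|_\rho\le C$ because $\partial_vG=-p$. The same argument therefore bounds the bias of $\widetilde G$.

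*The ratio.* Treating the cases $\widetilde G\ge\eta/2$ and $\widetilde G<\eta/2$ separately, we get
$$|\widetilde\lambda-\lambda|\le C\big(|\widetilde f-f|+|\widetilde G-G(0,y)|\big).\tag{10}$$

Since $\widehat\Gamma\widehat\theta=\widehat\theta^{\,1-e_m}$, Jensen's inequality and Lemma 2 give the risk bound. The case $m=k$ and Lemma 1 give $R_n\asymp D_n\asymp\theta_n^2$. The last inequality follows by taking $P=1$ and $h=n^{-1/(2\sigma+\gamma)}$ in (4). ∎

**Proof of Lemma 1.** Take $\mu=n\nu$. Choose $h$ and $P$ with $a_h(P)^2+b_h(P)^2=1$ and $P(0)\ge\theta_n/2$. Let $A=\varepsilon P\psi(\cdot/h)$ and $\tau=h^\gamma$. For a small constant $\varepsilon$, (7) gives (8).

Since $\psi^2\le K/K(1/2)$, we have $n\tau\int A^2d\nu\le C\varepsilon^2$. By (9), the total variation distance between the sample laws under $p_0$ and $p_{A,\tau}$ is at most $1/2$ for small $\varepsilon$. Both targets differ by at least $\varepsilon\theta_n/2$, and Le Cam's two-point bound concludes. ∎

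**Proof of Lemma 2.** We use a resolvent expansion, as in Lemma 3.2 of Jirak et al. (2025). Fix $h\le1$ and define
$$\xi_j=h^{\sigma+\gamma/2}K(S_j/h)^{1/2}\big((S_j/h)^l\big)_{0\le l<k},\qquad \widehat B=I+\sum_j\xi_j\xi_j^\top.$$
Let $B=\mathbb E\widehat B$, $W=\widehat B-B$, $e=(h^\sigma,0,\dots,0)^\top$ and $v=B^{-1}e$. The inner supremum in (4) equals $e^\top\widehat B^{-1}e$ for $\mu_n$ and $v^\top Bv$ for $n\nu$. In particular, $|v|^2\le v^\top Bv\le\theta_n^2$.

Since $e=(\widehat B-W)v$ and $\widehat B\ge I$,
$$e^\top\widehat B^{-1}e=v^\top Bv-v^\top Wv+v^\top W\widehat B^{-1}Wv\le\tfrac32\big(\theta_n^2+|Wv|^2\big).$$
By independence,
$$\mathbb E|Wv|^2\le n\,\mathbb E\big[|\xi_1|^2(\xi_1^\top v)^2\big]\le kh^{2\sigma+\gamma}\theta_n^2.$$
This is summable over $h=1,\frac12,\frac14,\dots$ Restricting (4) to these values of $h$ changes it by a factor at most $4^\sigma$, because $a_{h'}\ge a_h$ and $b_{h'}\ge2^{-\sigma}b_h$ for $h\le h'\le2h$. ∎

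**Proof of Lemma 3.** Let $h=\widehat h_i$. Since $a_h\ge b_h$ on $\Pi_i$, the fit $P$ is unique, and (4) gives $P(0)^2\le2\widehat\theta^{\,2}a_h(P)^2$. The fit is an orthogonal projection, so $a_h(P)^2\le h^\gamma\sum_jK(S_j/h)z_j^2$. ∎

**Proof of Lemma 4.** Let $0\le j<k$ and $h=\widehat h_j$. We first construct a monic polynomial $\omega$ of degree $j$, with all its zeros in $[-h,h]$, such that
$$a_h(\omega)\le Ch^{j-\sigma},\qquad|\omega(0)|\le C\widehat\theta h^{j-\sigma}.\tag{11}$$

Whether or not $j$ is available, $\Xi_j(h)\le1$. So some $Q\in\Pi_j$ has $a_h(Q)\le b_h(Q)=1$. Factor $Q(hz)=c_Q\prod_l(z-\zeta_l)$ over $\mathbb C$. Its coefficient vector has Euclidean norm $h^\sigma$, so $|c_Q|\prod_l(1+|\zeta_l|)\ge h^\sigma$.

Let $z_l$ be the point of $[-1,1]$ nearest to $\zeta_l$. Considering the cases $|\zeta_l|\le2$ and $|\zeta_l|>2$, we see that
$$|z-z_l|\le\frac{6\,|z-\zeta_l|}{1+|\zeta_l|}\qquad(-1\le z\le1).$$
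If $\deg Q<j$, complete the list with points $z_l=0$. Then $\omega(s)=\prod_{l=1}^j(s-hz_l)$ satisfies $|\omega|\le6^jh^{j-\sigma}|Q|$ on $[-h,h]$. This gives the first part of (11). The second follows from (4), since $b_h(\omega)\le2^jh^{j-\sigma}$.

Now let $i\in\{j-1,j\}$ be available. Let $V$ be the Hermite interpolant of $g$ at the zeros of $\omega$, with $V=0$ if $j=0$. Then $\mathcal L_iV=V(0)$, and $|g-V|\le|\omega|\sup_{[-h,h]}|g^{(j)}|$ on $[-h,h]$. As $\widehat h_i\le h$, Lemma 3 and (11) give
$$|\mathcal L_ig-g(0)|\le\sqrt2\,\widehat\theta\,a_h(g-V)+|(g-V)(0)|\le C\widehat\theta h^{j-\sigma}\sup_{[-h,h]}|g^{(j)}|.\tag{12}$$

Suppose $i\le k-2$, and take $j=i+1$. At any point, the Taylor polynomial of $g$ of degree $k-1$ is bounded by $Cu^\sigma$ within distance $u$. Equivalence of norms on $\Pi_{k-1}$ gives $\|g^{(j)}\|_\infty\le Cu^{\sigma-j}$. So (12) proves the first claim. It also proves the second when $d\le k-2$, since then $\widehat h_{d+1}=1$.

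If $i=d=k-1$, take $j=k-1$ and subtract from $g$ its Taylor polynomial at $0$, which $\mathcal L_{k-1}$ reproduces. The supremum in (12) is then at most $h^{\sigma-k+1}$. ∎

**Proof of Lemma 5.** For $1\le i<m$, (6) gives
$$s_i/s_{i-1}=(h_i/h_{i-1})^{\sigma-i+1}(h_i/h_{i+1})^{\sigma-i-1}=\Gamma^{4/\gamma+1/(\sigma-i)}.$$
Hence, for large $\Gamma$, $s_i\ge2s_{i-1}$ for $1\le i\le m$. The definitions also give $s_i\le h_i$ for all $i\le m$. Since $h_m^{\sigma-m}=1/\Gamma$, we have $s_{m-1}=u_{m-1}^{\sigma-m+1}\le1/\Gamma$, so $s_m\le2/\Gamma$. By telescoping,
$$\prod_{l<i}s_l=\vartheta h_i^{i-\sigma}\quad(i\le m),\qquad\prod_{l\le m}s_l=\vartheta\,\Gamma s_m\le2\vartheta.\tag{13}$$

Thus $P_i(0)=\vartheta$. For $j<i$ we have $P_i(s_j)=0$. For $j\ge i$,
$$\vartheta\le|P_i(s_j)|=\vartheta\prod_{l<i}(s_j/s_l-1)\le|P_j(s_j)|.$$
It follows that $N_i<N_0$ for $i\ge1$, and that $\int P_i^2d\mu_\Gamma\le\sum_{j\ge i}h_j^{-\gamma}\le(m+1)h_i^{-\gamma}$.

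It remains to bound $\theta_n$. Take $\mu=n\nu$, $h\le1$ and $P$ with $a_h(P)^2+b_h(P)^2\le1$. Newton's formula with divided differences gives
$$|P(0)|\le\sum_{i=0}^m\big|P[s_0,\dots,s_i]\big|\prod_{l<i}s_l+\big|P[s_0,\dots,s_m,0]\big|\prod_{l\le m}s_l.$$
The last term is at most $C\vartheta$, by (13) and $b_1(P)\le1$. Consider the $i$th term of the sum.

If $h\le2h_i$, then $b_{2h_i}(P)\le1$. So $|P^{(i)}|\le Ch_i^{\sigma-i}$ on $[0,h_i]$, and (13) bounds the term by $C\vartheta$.

If $h>2h_i$, then $K(1/2)h_l^\gamma N_lP(s_l)^2\le a_h(P)^2\le1$ for $l\le i$. So $|P(s_l)|\le C|P_l(s_l)|$. By Lagrange's expression for divided differences, the term is at most
$$C\vartheta\sum_{l=0}^i\ \prod_{j=l+1}^i\frac{s_{j-1}}{s_j-s_l}\le C(i+1)\vartheta.\qquad∎$$

**Perturbations for Lemmas 6 and 7.** In these two proofs the constants may depend on $h_*$. For a small constant $\varepsilon>0$ and $0\le i\le m$, put
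$$A_i(s)=\varepsilon\,\Gamma P_i(s)\,\psi(s/u_i)\,\psi(s/h_*),\qquad\tau_i=u_i^\gamma,\qquad\Delta=\varepsilon\Gamma\vartheta,$$
and let $\tau_{-1}=0$. We have $\Gamma P_i(s)=u_i^{\sigma-i}\prod_{l<i}(s_l-s)$, so $b_{u_i}(\Gamma P_i)\le2^i$. Also $h_i^\gamma=\Gamma^2\tau_{i-1}$ for $i\ge1$. Hence (7) and Lemma 5 give
$$A_i(0)=\Delta,\qquad\|A_i\|_\sigma\le C\varepsilon,\qquad\|A_i\|_\infty\le C\varepsilon\tau_i^\rho,\qquad n\tau_{i-1}\int A_i^2\,d\nu\le C\varepsilon^2.\tag{14}$$
For small $\varepsilon$, (8) shows that $p_{A_i,\tau_l}$ satisfies (H1) whenever $l\ge i$.

**Proof of Lemma 6.** Let an estimator (3) have maximal risk at most $\zeta^2\Delta^2$, with $\zeta>0$. Write it as $\sum_j\varphi_j(Y_j)$, where $\varphi_j=\sum_rw_{rj}\kappa_r$. By Markov's inequality and (14), there is a value of $(X_1,\dots,X_n)$ for which:

- the conditional risks under $p_0$ and under all $p_{A_i,\tau_l}$, $l\ge i$, are at most $C\zeta^2\Delta^2$;
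- $\tau_{i-1}\sum_jA_i(S_j)^2\le C$ for all $i$.

Fix this value and define the square matrix of order $m+1$
$$T_{il}=\frac1\Delta\sum_jA_i(S_j)\int\varphi_j(v)\,\chi\Big(\frac{v-y}{\tau_l}\Big)dv,\qquad0\le i,l\le m.$$
Its rank is at most $m$, because the $\varphi_j$ lie in the span of $\kappa_1,\dots,\kappa_m$.

For $l\ge i$, $\Delta T_{il}$ is the difference between the conditional means of the estimator under $p_{A_i,\tau_l}$ and $p_0$. The targets differ by $\Delta$, so $|T_{il}-1|\le C\zeta$.

For $l<i$, we may centre $\varphi_j$ under $p_0$, since $\int\chi=0$. The Cauchy–Schwarz inequality gives
$$T_{il}^2\le\frac{C\tau_l}{\Delta^2}\sum_jA_i(S_j)^2\ \sum_j\mathrm{Var}_{p_0}\varphi_j(Y_j)\le C\zeta^2.$$

So the singular matrix $T$ is entrywise within $C\zeta$ of the invertible matrix $(\mathbf 1_{l\ge i})$. This forces $\zeta\ge c$. ∎

**Proof of Lemma 7.** A large variance of the numerator need not give a large error of the truncated ratio, so a different argument is needed. We use the following case of Theorem 8 of Carbery and Wright (2001). If $V$ is a nonzero polynomial of degree at most $q$ in any number of independent uniform variables, then
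$$\mathbb P\big(|V|\le z\,(\mathbb EV^2)^{1/2}\big)\le C_q\,z^{1/q}\qquad(z>0),\tag{15}$$
where $C_q$ depends only on $q$. Its use together with moment matching is familiar from Mossel et al. (2010).

*Step 1: an unused scale.* Fix an estimator (2). Let $E_i$ be the event that none of its bandwidths lies in $(\tau_{i-1},\tau_i)$. This event depends only on the covariates. There are $m+1$ disjoint intervals and $m$ bandwidths, so $\mathbb P(E_i)\ge1/(m+1)$ for some $i$. Fix this $i$ and put $p_1=p_{A_i,\tau_i}$.

*Step 2: an intermediate law.* Let $r=\tau_{i-1}/\tau_i$, which is at most $1/2$ for large $\Gamma$. On each of $(-1,-r)$ and $(r,1)$, let $\chi^*$ be $\chi$ minus its $L^2$ projection on $\Pi_q$. Put $\chi^*=0$ elsewhere.

The moments of $\chi$ of orders $0,\dots,q$ on these intervals are $O(r)$, and the intervals have length at least $1/2$. So the projections are uniformly $O(r)$. Hence $\|\chi^*\|_\infty\le C$ and $\int(\chi-\chi^*)^2\le Cr$.

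For small $\varepsilon$, the function $p^*(s,v)=p_0(v)+A_i(s)\chi^*((v-y)/\tau_i)$ is a conditional density with $p^*\ge p_0/2$. It need not satisfy (H1). By (9) and (14),
$$\mathrm{TV}(\mathbb P_{p_1},\mathbb P_{p^*})\le C\varepsilon.\tag{16}$$

*Step 3: a coupling.* Let $I_\pm=y\pm(\tau_{i-1},\tau_i)$. The densities $p_0$ and $p^*(s,\cdot)$ agree outside $I_-\cup I_+$ and give the same mass to each interval. So we can couple samples $(Y_j)$ from $p_0$ and $(Y_j^*)$ from $p^*$ that share the covariates, the indices falling in each interval, and all responses outside the intervals.

Condition on these shared data, on the event $E_i$. Let $J$ be the set of indices falling in $I_-\cup I_+$. For $j\in J$, the variable $Y_j$ is uniform on its interval. The law of $Y_j^*$ has relative density $1+O(\varepsilon)$ and the same moments up to order $q$. We take the pairs $(Y_j,Y_j^*)$ independent, with $\mathbb P(Y_j\ne Y_j^*)\le C\varepsilon$.

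Let $V$ be a fixed linear combination of $\widehat f$ and $\widehat G$, and let $V^*$ be its value on the second sample. By (H3), a bandwidth at most $\tau_{i-1}$ contributes a constant on each of $I_\pm$. A bandwidth at least $\tau_i$ contributes a polynomial of degree at most $q$. Therefore
$$V=v_0+\sum_{j\in J}Q_j(Y_j),\qquad V^*=v_0+\sum_{j\in J}Q_j(Y_j^*),$$
with $Q_j\in\Pi_q$ and $\mathbb EQ_j(Y_j)=\mathbb EQ_j(Y_j^*)=0$. On the interval of $Y_j$, equivalence of norms gives $\sup Q_j^2\le C\,\mathbb EQ_j(Y_j)^2$. By independence,
$$\mathbb E(V-V^*)^2\le C\varepsilon\sum_{j\in J}\mathbb EQ_j(Y_j)^2\le C\varepsilon\,\mathbb EV^2.$$
If $\mathbb EV^2=0$, then $V=V^*=0$ almost surely. Otherwise, apply (15) with $z=\varepsilon^{1/4}$ and Chebyshev's inequality. In both cases,
$$\mathbb P(\operatorname{sign}V\ne\operatorname{sign}V^*)\le C\varepsilon^{1/(4q)}.\tag{17}$$
The constant does not depend on the weights.

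*Step 4: conclusion.* Let $\lambda_0$ and $\lambda_1$ be the hazards under $p_0$ and $p_1$. Then $\lambda_1-\lambda_0\ge\Delta$, and their midpoint $\bar\lambda$ lies in $(0,\Lambda)$. The event
$$\Omega=\{\widehat\lambda>\bar\lambda\}=\{(\widehat f-\bar\lambda\widehat G)\,\widehat G>0\}$$
is determined by two signs of the kind treated in (17). With (16), we obtain
$$|\mathbb P_{p_0}(\Omega\cap E_i)-\mathbb P_{p_1}(\Omega\cap E_i)|\le C\varepsilon^{1/(4q)}.$$
For small $\varepsilon$, it follows that $\mathbb P_{p_0}(\Omega)+\mathbb P_{p_1}(\Omega^c)\ge1/(2m+2)$. The error is at least $\Delta/2$ on $\Omega$ under $p_0$, and on $\Omega^c$ under $p_1$. So the maximal risk is at least $\Delta^2/(16m+16)$. ∎

**Proof of Proposition 1.** Let $h_n=\min\{h:nh^5\phi_x(h)\ge1\}$, which tends to $0$. At $h_H=h_K=h_n$, (1) is at most $3h_n^4$. It is always at least $(h_n/2)^4$, as one sees by comparing $\max(h_H,h_K)$ with $h_n/2$. Taking $P=1$ and $h=h_n/2$ in (4), Lemma 1 gives $R_n\ge ch_n^4$.

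For the upper bound, let $v_l=\int_{[-h_n,h_n]}s^ld\nu$. Put $b=v_1/v_2$, or $b=0$ if $v_2=0$. For large $n$, the hypothesis gives $|b|h_n\le1/2$. So the function
$$Q(s)=\frac{1-bs}{v_0-bv_1}\,\mathbf 1_{|s|\le h_n}$$
satisfies $0\le Q\le3/\phi_x(h_n)$, $\int Q\,d\nu=1$ and $\int sQ\,d\nu=0$.

Take $w_{1j}=Q(S_j)/n$ and $t_1=h_n$ in (2). Then $\widehat f$ and $\widehat G$ have biases at most $Ch_n^2$ and variances at most $C/(nh_n\phi_x(h_n))\le Ch_n^4$. Inequality (10) applies to this ratio too, and gives $R_{n,1}\le Ch_n^4$. ∎

## 5. Conclusion and Perspectives

Under (H1)–(H3) with $\sigma=\rho=2$, the optimized rate of Merouan et al. (2018) is minimax for balanced designs. Over all designs, the best estimator (2) with one response bandwidth can be improved by a factor of order $n^{4/35}$ and no more. The improvement comes from smoothing the local linear correction more heavily than the kernel estimate. For general smoothness the factor is $n^{\alpha_m}$, and it is bounded exactly when $m\ge\sigma$.

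Several questions remain. Our least favourable designs are atomic, and for a design independent of $n$ we prove the loss only along a subsequence. The lower bounds do not cover weights or bandwidths chosen from the responses. We have not treated unknown smoothness or, for the hazard, response kernels outside (H3).
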